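\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Green bin packing with several bin types:\\ a hard energy budget raises the ratio from $3/2$ to $5/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em green bin packing} (GBP), a bin with load $x$ consumes energy $\max\{0,\beta(x-G)\}$, and one minimizes the number of bins plus the energy.
In {\em constrained green bin packing} (CGBP), one minimizes the number of bins under a hard energy budget.
For identical bins, Gong and Mumey gave an APTAS and a $\frac32$-approximation algorithm for both problems.
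We ask what happens when each bin is chosen from $k$ types, each with its own capacity, $G$ and $\beta$.
The types are part of the input, their supply is unlimited, and every bin counts as one.
The two problems then separate.
We give a polynomial-time algorithm that is a $\frac32$-approximation for GBP and meets the budget of CGBP with at most $\lceil \frac32 \OPT\rceil$ bins.
Unless P=NP, the latter bound cannot be lowered by one bin for any value $\OPT\ge 2$.
So the best absolute ratio for CGBP is $\frac53$, already for two types of unit bins, and the best asymptotic ratio is $\frac32$ when $k$ is unbounded.
For every fixed $\epsilon>0$, we also meet the budget with at most $(1+\epsilon)\OPT+k$ bins, and with at most $(1+\epsilon)\OPT+4$ bins if all capacities are equal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The {\em bin packing} (BP) problem asks for a partition of items with sizes in $(0,1]$ into as few unit-capacity bins as possible.
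Bibbens et al.~\cite{BSS25} added an energy term to model servers with a limited supply of carbon-free power.
The first $G$ units of load in a bin are free, and each further unit consumes energy $\beta$.
Their {\em green bin packing} (GBP) problem minimizes the sum of the number of bins and the energy.
Gong and Mumey~\cite{GM26} introduced {\em constrained green bin packing} (CGBP), where only the bins are counted and the energy must stay within a budget $U$.
One may think of GBP as a carbon tax and of CGBP as a carbon cap.

In~\cite{GM26}, the same algorithms solve both problems with the same guarantees.
The reason is that a few extra bins suffice to match the energy of an optimal packing with no error at all.
All bins there are identical.
In the motivating application, however, servers can be placed at sites that differ in their green supply and in the carbon intensity of their grid.
We therefore ask: {\em if bins come in several types, how many extra bins does a polynomial-time algorithm need to match the optimal energy, and is a cap still no harder than a tax?}

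We write $\OPT$ for the optimal objective value.
An algorithm whose solutions have value at most $\alpha\cdot\OPT+\gamma$, for a constant $\gamma$, has {\em asymptotic ratio} $\alpha$ and {\em additive term} $\gamma$.
If $\gamma=0$, then $\alpha$ is an {\em absolute ratio}.
An {\em APTAS} achieves asymptotic ratio $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$.
An algorithm for CGBP is never allowed to exceed the budget.

\subsection{BP and GBP with identical bins}

Unless P=NP, the best absolute ratio for BP is $\frac32$~\cite{GJ79,Sim94}.
Fernandez de la Vega and Lueker~\cite{FL81} gave an APTAS, and Hoberg and Rothvoss~\cite{HR17} obtained $\OPT+O(\log \OPT)$ bins.
A recent preprint~\cite{OAI26} shows that $\OPT+c$ bins are NP-hard to achieve for every constant $c$.

Bibbens et al.~\cite{BSS25} mainly treat online GBP, and also give an offline APTAS for fixed $\beta$ and $G$.
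Gong and Mumey~\cite{GM26} let $\beta$, $G$ and $U$ be part of the input.
If an optimal packing has $m$ bins, they match its energy with at most $(1+\epsilon)m+1$ bins, and also with at most $\frac32m$ bins.
This gives an APTAS and the absolute ratio $\frac32$ for both GBP and CGBP.

\subsection{Packing with several bin types}

Murgolo~\cite{Mur87} gave an asymptotic scheme for bins of several capacities whose costs equal their capacities.
Epstein and Levin gave asymptotic schemes for arbitrary costs~\cite{EL08,EL17}, and for costs that depend on the load of a bin~\cite{EL17}, as the objective of GBP does.
Levin~\cite{Lev19} gave approximation schemes for extensible bins of different kinds.
These schemes approximate a total cost, and do not keep a prescribed part of it within a budget.
Cambazard et al.~\cite{CMO13} studied exact methods for bins with different linear energy rates.

Gong and Mumey~\cite{GM26} suggest non-uniform capacities as a future direction, with the energy depending on the occupied fraction of a bin.
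If this dependence is the same for all types and every bin counts as one, then the largest type dominates the others.
We let the capacity, $G$ and $\beta$ all vary with the type.
We know of no earlier approximation or inapproximability result specific to CGBP in this setting.

\subsection{Our contributions}

Throughout, there are $k$ bin types, given in the input and available in unlimited supply, and every bin counts as one.
The lower bounds below assume P$\ne$NP.
\begin{itemize}
\item[1.] One polynomial-time algorithm is a $\frac32$-approximation for GBP, and solves CGBP with at most $\lceil\frac32\OPT\rceil$ bins and absolute ratio $\frac53$ (Theorem~\ref{thm:main}).

\item[2.] For every fixed $\epsilon>0$, CGBP can be solved in polynomial time with at most $(1+\epsilon)\OPT+k$ bins.
If all capacities are equal, then $k$ can be replaced by $\min\{k,4\}$ (Theorem~\ref{thm:aptas}).
The case $k=1$ is the bound of~\cite{GM26}.

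\item[3.] For all fixed $k\ge1$ and $m\ge2$, it is NP-hard to distinguish CGBP instances with $\OPT=m$ from those with $\OPT\ge m+\min\{k,\lceil m/2\rceil\}$ (Theorem~\ref{thm:hard}).
Hence $\lceil\frac32\OPT\rceil$ is best possible for every value $\OPT\ge2$, and there is no APTAS for unbounded $k$.
The ratio $\frac53$ is best possible even for two types of unit bins.
For arbitrary capacities, $k$ is the smallest additive term that works for all $\epsilon$.
\end{itemize}

The algorithm is a dynamic program over packings that consume the sorted item list in a bounded number of intervals.
The degree of its running time is a very large constant, which we do not optimize.
The work lies in showing that a good packing of this form exists.
We use linear grouping~\cite{FL81}, the shifting technique~\cite{HM85}, and the scale-by-scale treatment of small items as a fluid from scheduling on related machines~\cite{HS88}.
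Optimizing over partitions built from consecutive items also appears in~\cite{ABS94,CK13}, and collecting leftover tiny items in an extra bin at no energy cost appears in~\cite{GM26}.

The new difficulty is that the loads may lie on many scales, and each scale seems to need its own extra bin.
This would give ratio $2$.
We show that a bin that is alone on its scale can either share the extra bin of the next scale, or has the following symmetry: the energy lost by denying it an extra bin is at most the energy gained by granting it one.
It is then enough to serve every second such bin.

Section~\ref{sec:pre} gives the definitions and the dynamic program.
Section~\ref{sec:round} develops the rounding procedure, which Sections~\ref{sec:main} and~\ref{sec:aptas} apply in two ways.
Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:pre}

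The items are $\mc I=\{1,\ldots,n\}$, with sizes $1\ge s_1\ge\cdots\ge s_n>0$.
We write $S(\mc A)$ for the total size of $\mc A\subseteq\mc I$.
Bin type $t\in\{1,\ldots,k\}$ has a capacity $c_t>0$, a green level $G_t\in[0,c_t]$ and a rate $\beta_t\ge0$.
The largest capacity is $1$, and all numbers are rational.
The {\em load} of a bin is the total size of its items.
Once the load is known, we may give the bin a cheapest type that can hold it.

\begin{definition}\label{def:energy}
The {\em energy} and the {\em price} of a load $x\in(0,1]$ are
\[
f(x)=\min_{t:\,c_t\ge x}\ \max\{0,\beta_t(x-G_t)\}
\qquad\mbox{and}\qquad g(x)=f(x)/x .
\]
A {\em packing} $\sigma$ is a partition of $\mc I$ into non-empty bins with loads at most $1$.
We denote its number of bins by $b(\sigma)$ and the total energy of its bins by $E(\sigma)$.
\end{definition}

Each function $\max\{0,\beta_t(1-G_t/x)\}$ is non-decreasing, and the set of available types shrinks as $x$ grows.
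So {\em $g$ is non-negative and non-decreasing}, although $f$ need not be convex or continuous.
Sections~\ref{sec:pre}--\ref{sec:main} use nothing else about $g$, apart from being able to evaluate it.
Since each item pays its size times the price of its bin, one bin per item minimizes the energy.

\begin{problem}
{\em (GBP)} Given the items and the bin types, find a packing $\sigma$ minimizing $b(\sigma)+E(\sigma)$.
\end{problem}

\begin{problem}
{\em (CGBP)} Given the items, the bin types and $U\ge\sum_i f(s_i)$, find a packing $\sigma$ minimizing $b(\sigma)$ subject to $E(\sigma)\le U$.
\end{problem}

\begin{definition}\label{def:width}
An {\em interval} of $\mc I$ is a set of consecutive indices.
A packing has {\em width} at most $w$ if its bins can be ordered so that, for every $j$, the items in the first $j$ bins form a union of at most $w$ intervals.
\end{definition}

\begin{lemma}\label{lem:dp}
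For every fixed $w$, a best solution of GBP or CGBP among the packings of width at most $w$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Form a digraph on the at most $(n+1)^{2w}$ subsets of $\mc I$ that are unions of at most $w$ intervals.
If $\mc A\subsetneq\mc A'$ and $S(\mc A'\setminus\mc A)\le1$, add an arc from $\mc A$ to $\mc A'$ of length $f(S(\mc A'\setminus\mc A))$.
Paths from $\emptyset$ to $\mc I$ correspond to packings of width at most $w$, with arcs as bins and length as energy.
For each $b\le n$, compute a shortest such path with $b$ arcs, if there is one.
Return the best feasible packing among these.
\end{proof}

It remains to convert an arbitrary packing $\sigma^*$ into a good packing of bounded width.
This conversion is used only in the analysis, so it need not be efficient.
Let $m=b(\sigma^*)$.
We fix an even integer $d\ge12$, whose value is chosen in each application, and let $R=d^{d+1}$.

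\begin{definition}\label{def:block}
For $i\ge0$, {\em level} $i$ is the range $(d^{-i-1},d^{-i}]$.
It is {\em occupied} if it contains the load of a bin of $\sigma^*$.
A {\em chain} is a maximal sequence of consecutive occupied levels, and we identify it with its bins.

In a chain with $r$ bins, choose a residue modulo $d$ such that the levels of the chain with this residue contain at most $r/d$ bins.
These levels, except for the last level of the chain, are {\em border levels}, and their bins are {\em border bins}.
Cutting the chain after each border level divides it into {\em blocks}.

The {\em ceiling} of a block is the upper end of its first level.
Its {\em floor} is the lower end of its last level if that is a border level, and otherwise the lower end of the unoccupied level that follows.
\end{definition}

A block has at most $d$ levels, and every border level contains a bin. This gives the following facts.
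\begin{itemize}
\item[(B1)] A block with floor $\varphi$ and ceiling $\theta$ consists of all bins with load in $(\varphi,\theta]$, and $d\varphi\le\theta\le R\varphi$.
Its bins other than border bins have load more than $d\varphi$.
\item[(B2)] A chain with $r$ bins has at most $r/d$ border bins and at most $1+r/d$ blocks.
Its last block has no border bin.
\end{itemize}

\section{Rounding a packing to bounded width}\label{sec:round}

We divide the bins of $\sigma^*$ into layers by load.
Some layers receive an extra bin, which saves energy, and the others lose some energy.
Theorem~\ref{thm:round} at the end of the section records the balance.

\subsection{Layers and helper bins}

\begin{definition}\label{def:layer}
Let $1=\tau_0>\tau_1>\cdots>\tau_q\ge0$ be {\em cuts} such that every load in $\sigma^*$ exceeds $\tau_q$.
{\em Layer} $h\in\{1,\ldots,q\}$ consists of the bins with load in $(\tau_h,\tau_{h-1}]$, and $\mc I_h$ is the set of items with size in this range.
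Layers $1,\ldots,h-1$ are {\em above} layer $h$.
We obtain a {\em layering} by declaring each layer {\em paid} or {\em free}, subject to three conditions.
\begin{itemize}
\item[\rm(L1)] If layer $h$ is paid, then $\tau_h$ is the floor of a block with ceiling at most $\tau_{h-1}$. This block is the {\em core} of the layer.
\item[\rm(L2)] If layer $h$ is free, then it has exactly one bin, $h\ge2$, and layer $h-1$ is paid. The core of a free layer is empty.
\item[\rm(L3)] For each $h$, list the items of $\mc I_h$ that are not in the core, in index order.
Label an item by its bin if this bin is in layer $h$, and by ``above'' otherwise.
Then the label changes at most $4R$ times along the list.
\end{itemize}
\end{definition}

Fix a layering.
Let $r_h$ be the number of bins of $\sigma^*$ in layer $h$, let $\ell_h$ be their smallest load, and let $\rho_h$ be the number of border bins in the core.
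Let $V_h$ be the total size of the items of size at most $\tau_h$ that $\sigma^*$ packs above layer $h$.
For a paid layer, let $\lambda_h=\max\{\ell_h,d\tau_h\}$.
By (B1) and (L1), we have $\tau_h<\lambda_h\le\tau_{h-1}$, and all bins of the layer, except possibly the border bins of the core, have load at least $\lambda_h$.
In particular, $\lambda_h=\ell_h$ if $\rho_h=0$.
We define the {\em gain} and the {\em loss} of the layering by
\begin{align}
\Gamma^+&=\sum_{h\ge2\ {\rm paid}}\min\{V_h,\tau_h\}\,\bigl(g(\ell_{h-1})-g(\lambda_h)\bigr),\label{eq:gain}\\
\Gamma^-&=\sum_{h\ {\rm free}}\tau_h\,\bigl(g(\lambda_{h-1})-g(\ell_h)\bigr).\label{eq:loss}
\end{align}
All terms in these sums are non-negative.

Our intermediate objects are {\em drafts}.
A draft may divide an item among several bins.
The {\em volume} of a bin is the total size of the pieces in it.
Each bin has a fixed {\em limit} in $(0,1]$, which its volume must not exceed.
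A bin with limit $L$ and volume $x$ {\em costs} $x\,g(L)$.
Since $g$ is non-decreasing, moving volume to a bin whose limit is no larger never increases the cost.
For the same reason, the non-empty bins of a draft with no divided item form a packing whose energy is at most the cost.

We start from $\sigma^*$, with each limit equal to the load, so the cost is $E(\sigma^*)$.
To each paid layer $h$ we add an empty {\em helper} bin with limit $\lambda_h$.
All other bins of a layer are {\em regular}.
Then, for the paid layers $h\ge2$ in increasing order of $h$, we move a volume $\min\{V_h,\tau_h\}$ of items of size at most $\tau_h$ from the layers above $h$ into the helper of layer $h$.

\begin{lemma}\label{lem:helper}
These moves are possible, and the resulting draft costs at most $E(\sigma^*)-\Gamma^+$.
Every item of $\mc I_h$ that $\sigma^*$ packs in layer $h$ is still wholly in its bin, and every other item of $\mc I_h$ is distributed over the layers above $h$.
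\end{lemma}
\begin{proof}
The moves preceding that of layer $h$ take place among the layers above $h$.
So these layers still hold a volume $V_h$ of items of size at most $\tau_h$.
All their bins, including the helpers, have limit at least $\ell_{h-1}$.
Hence the move saves at least the corresponding term of~(\ref{eq:gain}).
Finally, an item of $\mc I_h$ can only be moved from a layer above $h$ to another layer above $h$.
\end{proof}

\subsection{Handling large items}

The items of $\mc I_h$ are the large items for layer $h$.
We make their assignment simple by linear grouping.
Grouping is safe only where $g$ varies slowly, and we first spend a few bins to ensure this.
Let $r_0=6dR$ and $w_0=2Rr_0$.

\begin{lemma}\label{lem:large}
For each $h$, we can add at most $r_h/d$ regular bins with limits in $(\tau_h,\tau_{h-1}]$ to layer $h$, and reassign the items of $\mc I_h$, so that
\begin{itemize}
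\item[1.] neither the cost nor the volume of any existing bin increases;
\item[2.] each item of $\mc I_h$ is wholly in a regular bin of layer $h$, or is distributed over the layers above $h$;
\item[3.] the regular bins of layer $h$ can be ordered so that the items of $\mc I_h$ in every prefix of this order form a union of at most $w_0$ intervals.
\end{itemize}
\end{lemma}
\begin{proof}
Let $r\le r_h$ be the number of bins in the core.
By (B1), each of them holds fewer than $R$ items of $\mc I_h$.
If $r<r_0$, we change nothing.
By (L3), membership in any set of bins of the layer changes at most $4R+2Rr_0$ times along $\mc I_h$.
This gives at most $2R+Rr_0+1\le w_0$ intervals.

Now assume $r\ge r_0$, and let $y=\lceil r/r_0\rceil\le 2r/r_0$.
Let $\theta$ be the ceiling of the core.
We only move the set $\mc N$ of items with size in $(\tau_h,\theta]$.
Let $\mc H\subseteq\mc N$ consist of the items that lie above layer $h$.
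We pretend that $\mc H$ lies in one artificial bin, which is priced as if its limit were $\theta$.
Suppose that we replace its content by $\mc H'$, where $S(\mc H')\le S(\mc H)$.
A real bin that held a volume $v>0$ of $\mc H$ then receives the fraction $v/S(\mc H)$ of each item of $\mc H'$.
No real volume increases, and all these bins have limit more than $\theta$.
So the real cost drops by at least $g(\theta)(S(\mc H)-S(\mc H'))$.
It therefore suffices to work with the artificial bin.

{\em Removing expensive items.}
The {\em surcharge} of an item $i\in\mc N$ in a bin with limit $L$ is $s_i(g(L)-g(s_i))\ge0$.
Take the $2Ry$ items with the largest surcharges, or all of $\mc N$ if there are fewer.
Move each such item $i$ to a new bin with limit $s_i$.
Let $\mu$ be the largest surcharge afterwards, with $\mu=0$ if $\mc N=\emptyset$.
The cost has dropped by at least $2Ry\mu$.

{\em Choosing windows.}
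Call the bins of the core and all new bins {\em inner}, and call an item of $\mc N$ inner if its bin is.
A {\em head} is an inner item larger than half the limit of its bin.
As long as some non-head of $\mc N$ is in no window, let $a$ be the smallest size of such an item, and form the {\em window} $\{i\in\mc N: a\le s_i\le 2a\}$.
The value of $a$ more than doubles each time.
So the windows are disjoint intervals, and there are at most $1+\log_2R\le R$ of them.
The bin of the non-head of size $a$ has limit at least $\min\{2a,\theta\}$, and this item has surcharge at most $\mu$.
Hence every item $i$ of its window satisfies
\begin{equation}\label{eq:window}
s_i\,(g(s_i)-g(a))\le 2a\cdot\frac{\mu}{a}=2\mu .
\end{equation}

{\em Grouping.}
Divide each window into consecutive groups $\mc W_1,\mc W_2,\ldots$, in index order.
Each group has exactly $y$ inner items, except that the last has at most $y$.
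If $\mc W_t$ has $y_t$ inner items, let $\mc W'_t$ be the set of its first $y_t$ items.
We reassign the window as follows.
\begin{itemize}
\item The items of $\mc W_t\setminus\mc W'_t$ take the places of the non-inner items of $\mc W_t$, preserving their order.
\item The items of $\mc W'_{t+1}$ take the places of distinct inner items of $\mc W_t$. Places that are not taken stay vacant.
\item Each item $i\in\mc W'_1$ goes to a new inner bin with limit $s_i$.
\end{itemize}
No place receives a larger item, so no volume increases.
The existing bins lose a total volume of $S(\mc W'_1)$, and every bin that loses volume has limit at least $a$.
By~(\ref{eq:window}), the cost rises by at most $\sum_{i\in\mc W'_1}s_i(g(s_i)-g(a))\le2y\mu$ per window.
The earlier saving of $2Ry\mu$ covers all windows.
We have added at most $3Ry\le r/d$ bins, and the first two statements follow.

{\em Ordering.}
Each item of $\mc N$ outside the windows is a head and has not been moved by the grouping. So no bin has two such items.
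List first the inner bins that have such an item, by the index of that item, then the other inner bins, and finally the remaining regular bins.
We are free to choose which item of $\mc W'_t$ takes which of the places given to $\mc W'_t$.
We hand these items out in index order along the list.
A prefix of the inner bins then holds an initial part of each $\mc W'_t$, and an initial part of the items of $\mc N$ outside the windows.
There are at most $(Rr+2Ry)/y+R\le Rr_0+3R$ groups, so this gives at most $Rr_0+4R+1$ intervals.
The label sequence of the non-inner items of $\mc I_h$ is a subsequence of the one in (L3).
So, once all inner bins are listed, the remaining bins add at most $4R+1$ intervals.
The total is at most $w_0$.
\end{proof}

We apply Lemma~\ref{lem:large} to every layer.
The applications do not interfere, since they move disjoint sets of items.
In each layer, we {\em mark} the added bins and the border bins of the core.
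A free layer has no marked bin.
In a paid layer $h$, every unmarked bin has limit at least $\lambda_h$.

\subsection{Handling tiny items}

We now process the layers in the order $h=q,q-1,\ldots,1$.
Processing a layer leaves only whole items in its bins, which are then {\em closed} and never changed again.
While layer $h$ is processed, an item is {\em tiny} if it has size at most $\tau_h$ and was not put in a closed bin by an earlier layer.
We let $v$ denote the current volume of tiny items above layer $h$.

{\em Step 1 (exchange).}
Go through the items $i\in\mc I_h$ that lie in layer $h$, in index order.
If $v\ge s_i$, exchange $i$ for a volume $s_i$ of tiny items from above, dividing $i$ so that no bin changes its volume.
If $v<s_i$, end Step~1 and call the layer {\em perforated}.
Thus a layer that is not perforated keeps no item of $\mc I_h$, and a perforated layer ends this step with $v<\tau_{h-1}$.

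{\em Step 2 (top up).}
If the layer is paid, move a volume $\min\{v,2\tau_h\}$ of tiny items from above into its helper.

{\em Step 3 (line up).}
Lay the tiny items end to end on a line, by decreasing index, so that the smallest come first.
Cut the line into segments: one for each regular bin of the layer, in the order of Lemma~\ref{lem:large}, then one for the helper if there is one, and a last one for all layers above.
The length of a segment is the volume of tiny items that its owner holds.
Reassign the tiny items accordingly, sharing the last segment among the bins above in proportion to their tiny volumes.
No volume changes.
An item is {\em split} if it overlaps at least two segments in positive length.
It {\em begins} in the first segment that it overlaps.

{\em Step 4 (round).}
If the layer is free, there is at most one split item.
Move the piece of it held by layer $h$ to the helper of layer $h-1$.

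If the layer is paid, move each split item $i$ that overlaps the segment of a marked bin to a new bin with limit $s_i$.
Collect the other split items, along the line, into batches of $d/2$ items.
Move each full batch to a new bin with limit $\lambda_h$, and the last incomplete batch to the helper.

We close the bins of the layer in the order of their segments.
A bin created in Step~4 is closed right after the bin in whose segment its last item begins.
Nothing lies above layer $1$, so every item ends in a closed bin.
Let $\sigma$ consist of the non-empty closed bins.

\begin{lemma}\label{lem:width}
At every moment, the items in closed bins form a union of at most $5w_0$ intervals.
\end{lemma}
\begin{proof}
We first claim that if layer $i\ge3$ is perforated, then all items of size at most $\tau_i$ are in closed bins once layer $i-2$ has been processed.
After Step~1 of layer $i$, we have $v<\tau_{i-1}$, and the remaining steps increase $v$ by at most $\tau_i$.
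So the items of size at most $\tau_i$ that layer $i$ leaves behind have total size less than $2\tau_{i-1}$.
By (L2), some layer $h\in\{i-1,i-2\}$ is paid.
After its Step~2, its segments cover the whole line or at least the first $2\tau_h\ge2\tau_{i-1}$ units.
Those items in question that still remain come first on the line, so layer $h$ packs them all.
This proves the claim.

Now let $\mc A$ be the set of items in closed bins at some moment during the closing of layer $h$.
Each item of $\mc A$ was packed as a tiny item, or was kept in Step~1 by a perforated layer.
Every completed layer has packed an initial part of its line.
Layer $h$ has so far packed an initial part of its line, except for at most $d$ split items.
So, if $j$ is the smallest index of an item of $\mc A$ packed as a tiny item, then $\mc A$ contains all but at most $d$ of the items $j,\ldots,n$.
This part of $\mc A$ is a union of at most $d+1$ intervals.

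Let $i^*$ be the smallest index of a perforated layer with $i^*\ge h+3$, if there is one.
By the claim, $\mc A$ contains the interval of all items of size at most $\tau_{i^*}$.
Every item of $\mc A$ not yet accounted for was kept by one of the layers $h$, $h+1$, $h+2$ and $i^*$.
The items kept in the closed bins of one layer are the intersection of an interval with a set from the third statement of Lemma~\ref{lem:large}.
Hence $\mc A$ is a union of at most $4w_0+d+2\le5w_0$ intervals.
\end{proof}

\begin{theorem}\label{thm:round}
For every layering of $\sigma^*$, there is a packing $\sigma$ of width at most $w(d)=60dR^2$ such that
\begin{itemize}
\item[1.] $b(\sigma)\le m+\sum_{h\ {\rm paid}}\lfloor 1+2\rho_h+7r_h/d\rfloor$, and
\item[2.] $E(\sigma)\le E(\sigma^*)-\Gamma^++\Gamma^-$.
\end{itemize}
\end{theorem}
\begin{proof}
We first check the limits.
The volume of a regular bin never increases after the bin is created.
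A full batch in layer $h$ has size at most $\frac d2\tau_h\le\lambda_h$.
The helper of layer $h$ gains at most $\tau_h$ in Lemma~\ref{lem:helper}, at most $\tau_h$ from a free layer $h+1$, at most $2\tau_h$ in Step~2, and at most $\frac d2\tau_h$ in Step~4.
The sum is at most $d\tau_h\le\lambda_h$.
So $\sigma$ is a packing, and Lemma~\ref{lem:width} bounds its width by $5w_0=w(d)$.

A free layer adds no bin.
A paid layer adds its helper and at most $r_h/d$ bins in Lemma~\ref{lem:large}.
A segment overlaps at most two split items, so Step~4 creates at most $2(\rho_h+r_h/d)$ single-item bins.
At most one split item begins in each segment, and none begins in the last one.
So at most $r_h+1\le2r_h$ items are put in batches, and there are at most $4r_h/d$ full batches.
Adding these numbers gives the first statement.

After Lemmas~\ref{lem:helper} and~\ref{lem:large}, the cost is at most $E(\sigma^*)-\Gamma^+$.
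Steps~1 and~3 preserve the cost.
In a paid layer $h$, Steps~2 and~4 move volume only to bins whose limits are no larger.
Indeed, all bins of layer $h$ and above have limit more than $\tau_h$, and all of them except the marked bins of layer $h$ have limit at least $\lambda_h$.
In a free layer $h$, Step~4 moves a volume of at most $\tau_h$ from limit $\ell_h$ to limit $\lambda_{h-1}$.
By~(\ref{eq:loss}), these moves cost at most $\Gamma^-$ in total.
\end{proof}

Both applications build their layerings from {\em clusters}, that is, sequences of consecutive chains.
The {\em standard layers} of a cluster are obtained by cutting at the floors of the blocks of its last chain, and they are all paid.
They satisfy (L1) provided that the preceding cut is at least the ceiling of the first block of the cluster.
Each standard layer after the first consists of its core alone, so (L3) needs checking only for the first.
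By (B2), a cluster with $r$ bins satisfies
\begin{equation}\label{eq:cluster}
\sum_{h\ {\rm standard}}\left\lfloor 1+2\rho_h+\frac{7r_h}d\right\rfloor\le\left\lfloor 1+\frac{10r}{d}\right\rfloor .
\end{equation}

\section{A $\frac32$-approximation for GBP and a $\frac53$-approximation for CGBP}\label{sec:main}

In this section, $d=60$ and $m\ge2$.
The right side of~(\ref{eq:cluster}) is then $1$ for $r=1$, and at most $r/2$ for $r\ge2$.
So only clusters with a single bin cause difficulty.

Suppose that a chain consists of one bin $X$, with load $L_X$.
Let $\varphi_X$ be the floor of its block, so that $L_X\le d^2\varphi_X$.
Let $\theta_X\le\varphi_X$ be the ceiling of the next block, or $0$ if there is none.
Let $V_X$ be the total size of the items of size at most $\varphi_X$ that lie in bins heavier than $X$, and put
\[
t_X=\min\{V_X,\varphi_X\}.
\]
We scan the chains from heavy to light, and treat the first chain not yet in a cluster as follows.
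\begin{itemize}
\item If it has at least two bins, it is a cluster by itself.
\item If it is a single bin $X$ with $t_X<\theta_X$, it forms a cluster together with the next chain. We call $X$ {\em attached}.
\item If it is a single bin $X$ with $t_X\ge\theta_X$, it is a cluster by itself. We call $X$ {\em solitary}.
\end{itemize}
The first cluster is not solitary: if the first chain is a single bin $X$, then $t_X=0$, while $\theta_X>0$ because $m\ge2$.

Let $X_1,\ldots,X_u$ be the solitary bins, from heavy to light.
We define two layerings.
In both, all non-solitary clusters get their standard layers.
In the first, each $X_j$ with odd $j$ gets its standard layer, and each $X_j$ with even $j$ gets a free layer with lower cut $t_{X_j}$.
In the second, odd and even change roles.

\begin{lemma}\label{lem:valid}
Both constructions are layerings.
\end{lemma}
\begin{proof}
The cut below a solitary bin $X$ lies in $[\theta_X,\varphi_X]$.
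So $X$ is alone in its layer, and (L1) holds for every paid layer.
The first layer is paid.
Two consecutive free layers would contain consecutive solitary bins, whose indices differ in parity.
Hence (L2) holds.

Condition (L3) is trivial for a layer that consists of its core alone.
Any other layer $h$ has exactly one bin $X$ outside its core, and $X$ is attached or the layer is free.
Among the items larger than $\varphi_X$, fewer than $d^2$ are labeled $X$.
We show that among the items with size in $(\tau_h,\varphi_X]$, fewer than $R$ are labeled ``above''.
Such items have total size at most $V_X$.
If the layer is free, then either this range is empty or $\tau_h=V_X$, so there is no such item.
If $X$ is attached, then $t_X<\theta_X\le\varphi_X$.
So $V_X=t_X<\theta_X\le R\tau_h$ by (B1), and there are fewer than $R$ such items.
In both cases, the label changes at most $2d^2+2R+1\le4R$ times.
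\end{proof}

\begin{lemma}\label{lem:two}
There are packings $\sigma_1$ and $\sigma_2$ of width at most $w(60)$ such that
\begin{itemize}
\item[1.] each has at most $\lceil\frac32m\rceil$ bins, and $b(\sigma_1)+b(\sigma_2)\le3m$;
\item[2.] $E(\sigma_1)+E(\sigma_2)\le2E(\sigma^*)$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:round} to the two layerings.
Every non-solitary cluster has at least two bins.
By~(\ref{eq:cluster}),
\[
b(\sigma_1)\le m+\left\lfloor\frac{m-u}2\right\rfloor+\left\lceil\frac u2\right\rceil
\qquad\mbox{and}\qquad
b(\sigma_2)\le m+\left\lfloor\frac{m-u}2\right\rfloor+\left\lfloor\frac u2\right\rfloor .
\]
This gives the first statement.

For a solitary bin $X$, let $L^+_X$ be the smallest load of a heavier bin, and let
\[
\gamma_X=t_X\,\bigl(g(L_X^+)-g(L_X)\bigr).
\]
Suppose that $X$ forms layer $h$.
The core of layer $h-1$, if that layer is paid, is the last block of a chain.
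So $\ell_{h-1}=L_X^+$, and by (B2) also $\lambda_{h-1}=L_X^+$ whenever it is defined.
If layer $h$ is free, then $\tau_h=t_X$, and its term in~(\ref{eq:loss}) is $\gamma_X$.
If it is paid, then $\tau_h=\varphi_X$, $V_h=V_X$ and $\lambda_h=L_X$, and its term in~(\ref{eq:gain}) is $\gamma_X$ too.
The other terms of~(\ref{eq:gain}) are non-negative.
With $D=\sum_{j}(-1)^j\gamma_{X_j}$, we obtain $E(\sigma_1)\le E(\sigma^*)+D$ and $E(\sigma_2)\le E(\sigma^*)-D$.
\end{proof}

\begin{theorem}\label{thm:main}
For any number of bin types, the algorithm of Lemma~\ref{lem:dp} with $w=w(60)$ runs in polynomial time and
\begin{itemize}
\item[1.] has absolute ratio $\frac32$ for GBP;
\item[2.] solves CGBP with at most $\lceil\frac32\OPT\rceil$ bins, and has absolute ratio $\frac53$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\sigma^*$ be optimal for the problem at hand.
If $m=1$, then $\sigma^*$ has width $1$ and the algorithm is exact.
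Otherwise we use Lemma~\ref{lem:two}.
For GBP, one of $\sigma_1$ and $\sigma_2$ has objective value at most $\frac32m+E(\sigma^*)\le\frac32\OPT$.
For CGBP, one of them has energy at most $E(\sigma^*)\le U$, and it has at most $\lceil\frac32m\rceil$ bins.
Finally, $\lceil\frac32m\rceil\le\frac53m$ for all $m\ge2$.
\end{proof}

The ratio $\frac32$ for GBP is best possible unless P=NP, since BP is a special case.

\section{An APTAS for CGBP with few types or equal capacities}\label{sec:aptas}

In this section, $0<\epsilon\le1$ is fixed and $d=12\lceil1/\epsilon\rceil$.
A bin is {\em shared} if it has at least two items.
Let $\kappa(\sigma^*)$ be the number of chains of $\sigma^*$ that contain a shared bin.

\begin{lemma}\label{lem:kappa}
There is a packing $\sigma$ of width at most $w(d)+d$ with $b(\sigma)\le(1+\epsilon)m+\kappa(\sigma^*)$ and $E(\sigma)\le E(\sigma^*)$.
\end{lemma}
\begin{proof}
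Scan the chains from heavy to light, adding each to the current cluster.
End the cluster as soon as it contains a shared bin or at least $d$ bins.
This produces at most $\kappa(\sigma^*)+m/d$ clusters.
Fewer than $d$ bins, each with one item, may be left at the end.
We remove them and their items, round the rest, and put them back at the front of the order.
This increases the width by at most $d$.

Give every cluster its standard layers.
In a cluster, fewer than $d$ bins precede the last chain, and each has one item.
So the label in (L3) changes at most $2d$ times, and we have a layering.
It has no free layer, so $\Gamma^-=0$.
By Theorem~\ref{thm:round} and~(\ref{eq:cluster}), the energy does not increase and at most $\kappa(\sigma^*)+11m/d$ bins are added.
\end{proof}

\begin{lemma}\label{lem:types}
For every packing, there is a packing $\sigma^*$ with no more bins and no more energy such that $\kappa(\sigma^*)\le k$.
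If all capacities are $1$, then there is also such a packing with $\kappa(\sigma^*)\le4$.
\end{lemma}
\begin{proof}
Two loads within a factor of $d$ lie in the same level or in adjacent levels, and hence in the same chain.
We choose $\sigma^*$ among the packings with no more bins and no more energy than the given one.

For the first statement, minimize the sum of the squared loads, and give each bin a cheapest type.
Suppose that two shared bins of the same type $t$ have loads $L>2L'$.
The smallest item of the first bin has size $s\le L/2$, so $L'+s<L$.
Move it to the second bin.
Both loads stay within $c_t$, and the energy does not increase because $\max\{0,\beta_t(x-G_t)\}$ is convex.
But the sum of the squared loads decreases, a contradiction.
So the shared bins of each type lie in one chain.

For the second statement, maximize the sum of the squared loads instead.
Let $G=\max_tG_t$.
Then $f$ is zero on $(0,G]$, and on $(G,1]$ it is a minimum of affine functions and thus concave.
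At most one bin has load at most $G/2$, since two such bins could be merged.
Suppose that two shared bins have loads $L\le L'$ in $(2G,\frac12]$.
Move the smallest item of the first to the second.
Both loads stay in $(G,1]$, so the energy does not increase by concavity.
But the sum of the squared loads increases, a contradiction.
So all but at most two shared bins have load in $(G/2,2G]$ or in $(\frac12,1]$.
The bins of each of these two ranges lie in one chain.
\end{proof}

\begin{theorem}\label{thm:aptas}
For every fixed $\epsilon>0$, CGBP with $k$ bin types can be solved in polynomial time with at most $(1+\epsilon)\OPT+k$ bins.
If all capacities are equal, then at most $(1+\epsilon)\OPT+\min\{k,4\}$ bins are used.
The degree of the running time does not depend on $k$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:types} to an optimal packing, and then Lemma~\ref{lem:kappa}.
The resulting packing has energy at most $U$ and the stated number of bins.
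The algorithm of Lemma~\ref{lem:dp} with $w=w(d)+d$ does at least as well.
\end{proof}

\section{Lower bounds for CGBP}\label{sec:hard}

A tight budget can force items of different scales into bins of different types.
This lets us place several copies of a hard instance side by side, each needing its own extra bin.
We reduce from the NP-complete {\sc Partition} problem~\cite{GJ79}: given positive integers $a_1,\ldots,a_N$ with sum $2A$, each at most the integer $A$, decide whether some of them sum to $A$.

\begin{theorem}\label{thm:hard}
Fix $k\ge1$ and $m\ge2$, and let $p=\min\{k,\lceil m/2\rceil\}$.
For CGBP with $k$ bin types, it is NP-hard to distinguish $\OPT=m$ from $\OPT\ge m+p$.
For $k=2$, this holds even if both capacities are $1$.
\end{theorem}
\begin{proof}
We use $p$ types, and repeat one of them if $k>p$.
To normalize the instance, one divides all sizes, capacities, green levels and the budget by $c_1$.
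For $t=1,\ldots,p$, let $u_t=(4A)^{-t}$.
{\em Class} $t$ has $N$ items, of sizes $a_1u_t,\ldots,a_Nu_t$.
Type $t$ has $G_t=0$, $\beta_t=p-t$ and $c_t=Au_t$, with one exception stated below.
In all cases $c_{t+1}<u_t$.
So an item of class $t$ fits only the types $1,\ldots,t$, and in a type other than $t$ it consumes at least its size in additional energy.
Let $U_0$ be the energy when every item is in a bin of the type of its class.
There are two cases.

{\em Case 1: $m\ge2p$.}
Add $m-2p$ items of size $c_1$ to class $1$, and set $U=U_0$.
Each added item fills a bin, and the budget forces every class into its own type.
The $N$ original items of each class need exactly two bins if the {\sc Partition} instance is solvable, and at least three otherwise.
So $\OPT=m$ or $\OPT\ge m+p$, respectively.

{\em Case 2: $m=2p-1$, and so $p\ge2$.}
Raise $c_{p-1}$ to $Au_{p-1}+Au_p$, and set $U=U_0+Au_p$.
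Since $Au_p<u_{p-1}$, the budget still forces each class $t<p$ into type $t$, and such a bin still holds a total size of at most $Au_t$ from class $t$.
The budget also forces a total size of at least $Au_p$ from class $p$ into bins of type $p$.
Hence $\OPT\ge2(p-1)+1=m$.

If the {\sc Partition} instance is solvable, use two bins for each class $t<p$.
Put one half of class $p$ in a bin of type $p$, and the other half in the spare room of a bin of type $p-1$.
This uses $m$ bins and energy $U$.
If it is not solvable, then each class $t<p$ needs three bins.
Moreover, two bins of type $p$ are needed, since a single one would have load exactly $Au_p$.
So $\OPT\ge3(p-1)+2=m+p$.

Finally, let $k=2$.
If $p=1$, the capacities are already equal.
If $p=2$, replace type $2$ by a type with capacity $c_1$, green level $Au_2$ and rate $1+U/u_2$.
All loads are multiples of $u_2$, so exceeding this green level exceeds the budget.
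Thus the new type behaves exactly like the old one, which had capacity $Au_2$ and rate $0$.
\end{proof}

\begin{corollary}
Unless P=NP, no polynomial-time algorithm for CGBP
\begin{itemize}
\item[1.] uses fewer than $\lceil\frac32m\rceil$ bins on all instances with $\OPT=m$, for any fixed $m\ge2$, when $k$ is unbounded;
\item[2.] has asymptotic ratio less than $\frac32$ when $k$ is unbounded;
\item[3.] has absolute ratio less than $\frac53$, even for two types of unit capacity;
\item[4.] always uses at most $(1+\epsilon)\OPT+\gamma$ bins for $k$ types of arbitrary capacities, if $\gamma<(1-2\epsilon)k$.
\end{itemize}
\end{corollary}
\begin{proof}
For the first statement, take $k=\lceil m/2\rceil$ in Theorem~\ref{thm:hard}.
The second follows from the first with $m$ large enough.
For the third, take $k=2$ and $m=3$.
For the fourth, take $m=2k$.
\end{proof}

\section{Conclusions}\label{sec:conc}

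With several bin types in unlimited supply, each counting as one bin, a hard energy budget is more difficult to approximate than an energy charge.
Unless P=NP, the best absolute ratios are $\frac53$ for CGBP and $\frac32$ for GBP, and $\lceil\frac32\OPT\rceil$ is the best guarantee for CGBP at every value $\OPT\ge2$.
Theorem~\ref{thm:main} holds for every efficiently computable non-negative energy function with $f(x)/x$ non-decreasing.
Some condition of this kind is needed: if every non-empty bin consumes one unit of energy, then even meeting the budget is NP-hard.

Three questions remain.
First, can $\lceil\frac32\OPT\rceil$ bins be achieved with a practical running time?
Second, for equal capacities and arbitrarily many types, our results only place the best additive term that works for all $\epsilon$ between $2$ and $4$.
Third, our proofs count all bins equally, and we do not know the best ratio for CGBP when the types have different opening costs.

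\end{document}
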